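# Gradient Descent Learns Read-once DNFs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Read-once DNFs are a classical efficiently learnable class, and neural networks appear to recover their terms in practice. However, there has been no proof that a network can learn them in polynomial time. We give such a proof for a convex ReLU network trained by gradient descent on the logistic loss, with one constant step size for all parameters. The initialization is random and sparse, and the inputs are rescaled and centered at the mean of the negative examples. With a large initial output bias, the network learns every read-once DNF under the uniform distribution, and under all product distributions with inverse-polynomially bounded marginals. With zero initial biases, a wide network learns formulas whose terms have logarithmic size, and thresholding its weights returns the formula exactly. The terms are found by a new mechanism: a neuron that switches itself off on the negative examples is left active on precisely one term. We also prove that small Gaussian initialization, which works well in low dimensions, can fail for all training time even with nearly exponentially many samples.

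## 1 INTRODUCTION

Which Boolean functions can a neural network learn efficiently? Expressive power gives little guidance, because a small network for the target may exist without gradient descent ever finding it. Characterizations of the limit points of training leave a similar gap. They assume that the data have already been fitted, and do not say how long fitting takes.

Most guarantees that follow the whole training process therefore simplify the problem. Typically the target depends on a constant number of variables, the layers are trained separately, or the architecture is built around the structure of the target.

Read-once DNFs are a natural next case. Such a formula can depend on all $D$ inputs and have nearly $D$ terms, each of which must be discovered. Bronstein et al. [2022] asked whether neural networks can learn this class under the uniform distribution. They observed that a convex network trained from small initialization develops neurons aligned with the terms. They also proved that minimum norm solutions are aligned when the training set is the whole cube. Convergence to aligned solutions and sample complexity were left open.

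We first show that their training method does not learn the class. On a tribes formula, gradient flow from small Gaussian initialization predicts a constant label forever (Theorem 4.1).

Our main result is that the same network and loss do learn the class after two changes. Each neuron starts connected to one random input, and the inputs are rescaled and centered at the mean of the negative examples. Training is then ordinary gradient descent, with no regularization, projection or step size schedule. We prove two guarantees:

- From zero biases, a wide network generalizes, and each neuron approximately computes a single term or zero **on the entire cube** (Theorem 6.1). Under the uniform distribution, time and sample size are polynomial if the terms have size $O(\log D)$ and negative examples have inverse-polynomial probability. This covers the formula of Theorem 4.1.
- From a large output bias, a network of width $O(D\log D)$ learns **every** read-once DNF to error $\epsilon$ in time $\mathrm{poly}(D,1/\epsilon)$ (Theorem 7.1).

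Both results come from an inductive bias that acts long before margin maximization. The initial output is too large, so the negative examples push every neuron down. Switching off completely would satisfy those examples. Instead, the neurons stop at the terms of the formula.

## 2 RELATED WORK

The closest work is Bronstein et al. [2022], whose architecture and loss we use. An earlier version gave a computer-assisted analysis of population training for small formulas [Bronstein et al., 2021]. Dedicated polynomial-time algorithms for read-once formulas are classical [Kearns et al., 1987, Schapire, 1994, Mansour and Schain, 2001]. The fact that low-order statistics reveal the terms comes from this literature. Our contribution is to show that gradient descent extracts these statistics and turns them into a classifier.

Networks provably learn parities on favorable distributions [Daniely and Malach, 2020] and staircase functions [Abbe et al., 2021, 2022] with staged training. Glasgow [2024] analyzes standard training for the XOR of two variables. Malach and Shalev-Shwartz [2020] learn tree circuits with an architecture that matches the tree. Recently, Barzilai [2026] showed that a two-stage method learns read-once DNFs whose terms lie in known blocks, using a block-structured network and time $\exp(\tilde O(D^{2/9}))$. That result holds for every distribution. Ours requires a product distribution, but runs in polynomial time and finds the blocks itself. To our knowledge, it is the first polynomial-time guarantee for this class with a fully connected shallow network.

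Several of our tools have precedents. Sparse initialization was used by Martens [2010] and analyzed for parities by Edelman et al. [2023]. Damian et al. [2022] preprocess data using first-order label statistics. Correlations of a fixed sign between inputs are used to control activation patterns by Phuong and Lampert [2021] and Min et al. [2024]. Lemma 6.1 adapts the stability argument for convex subgradient methods [Bassily et al., 2020].

Holzmüller and Steinwart [2022] and Boursier and Flammarion [2025] show that ReLU networks can become trapped at a linear predictor in regression. Theorem 4.1 exhibits this phenomenon for read-once DNFs.

## 3 PROBLEM FORMULATION

**Read-Once DNFs:** Let $\mathcal X=\{\pm1\}^D$. A literal is a condition $x_j=1$ or $x_j=-1$, and a term is a conjunction of literals. The target $f^*$ has $K$ terms on disjoint nonempty index sets $\mathbb A_1,\dots,\mathbb A_K$, which need not cover $[D]$. It equals $1$ if some term is satisfied and $-1$ otherwise. Let $k=\max_n|\mathbb A_n|$.

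**Learning Setup:** The coordinates of $x$ are independent, with $\Pr(x_j=1)\in[\tau,1-\tau]$, and $y=f^*(x)$. The uniform distribution has $\tau=1/2$. Let $P_n$ be the probability that term $n$ is satisfied, and let $Q=\Pr(y=-1)$. The training set consists of $m$ IID examples, and hats denote empirical quantities. We write $\mathbb E_\pm[\psi]=\mathbb E[\mathbb 1\{y=\pm1\}\psi]$.

**Neural Architecture:** The convex network has neurons $\theta_i=(w_i,b_i)$ and an output bias $c$:
$$N(x)=H(x)+c,\qquad H(x)=\sum_{i\in[r]}\sigma\big(\theta_i\cdot\hat\phi(x)\big),\tag{1}$$
where $\sigma$ is the ReLU. It predicts $1$ when $N(x)>0$. Section 4 uses the raw inputs $\hat\phi(x)=(x,1)$. Elsewhere we use
$$\hat\phi(x)=\big(\kappa(x-\hat\mu),\,1\big),\qquad \kappa=\frac1{4\sqrt D},\tag{2}$$
where $\hat\mu$ is the mean of the negative training inputs, or $0$ if there are none. This does not change the functions that the network can express. Define $\phi$ in the same way from $\mu=\mathbb E[x\mid y=-1]$. For all $x,x'\in\mathcal X$,
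$$\tfrac34\le\hat\phi(x)\cdot\hat\phi(x')\le\tfrac54,\tag{3}$$
and the same holds for $\phi$. In particular, both maps have norm below $1.2$.

**Loss Minimization:** Gradient descent (GD) on $\hat{\mathbb E}\ln(1+e^{-yN(x)})$ performs the updates
$$\theta_i^{(t+1)}=\theta_i^{(t)}+\eta\,\hat{\mathbb E}[y\rho s_i\hat\phi],\qquad c^{(t+1)}=c^{(t)}+\eta\,\hat{\mathbb E}[y\rho].\tag{4}$$
Here $\rho=1/(1+e^{yN(x)})$ and $s_i=\sigma'(\theta_i\cdot\hat\phi(x))$, where $\sigma'(0)$ is any fixed number in $[0,1]$. Gradient flow (GF) is the corresponding differential inclusion.

**Definition 3.1.** *The* seeds *of scale $\lambda$ are the $2D$ neurons $\lambda(\pm e_j,0)$, where $\lambda(\pm e_j,0)$ corresponds to the literal $x_j=\pm1$. In the* sparse initialization*, each neuron is an independent, uniformly random seed.*

The network is fully connected, and the weights that start at zero are trained like all others. Each occurrence of "poly" below denotes a universal polynomial.

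## 4 SMALL INITIALIZATION CAN FAIL

We begin with the setting of Bronstein et al. [2022].

**Theorem 4.1.** *Let $f^*$ be the monotone read-once DNF with $2^{k+1}$ terms of size $k$ on $D=k2^{k+1}$ uniform raw inputs. Initialize the weights independently from $\mathcal N(0,\lambda^2)$ and all biases at zero. Suppose that*
$$m\ge D^7,\qquad m,r\le\exp(D/\ln^3D),\qquad 0<\lambda\le 1/(rD^4).$$
*With probability $1-o(1)$ as $k\to\infty$, every GF trajectory satisfies $N(x)>0$ for all $x\in\mathcal X$ at all positive times. Its test error is therefore always $e^{-2}+o(1)$.*

The idea is that most labels are positive, so the biases grow quickly. Each variable has little influence, so the weights grow slowly. Soon every neuron is active on every training point. From then on GF performs linear logistic regression, which never switches a neuron off. The proof is in Appendix A.

The theorem is consistent with the experiments of Bronstein et al. [2022]. Their read-once formulas have $D\le100$ and more negative than positive inputs.

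## 5 DNF RECOVERY AS DEACTIVATION

We now consider the opposite regime, in which $N$ is large. Then $\rho\approx0$ on positive examples and $\rho\approx1$ on negative ones. Eq. (4) suggests that each neuron separately descends the convex function
$$G(u)=\mathbb E_-\big[\sigma(u\cdot\phi(x))\big].$$

**Definition 5.1.** *The* deactivation flow *is the continuous path with right derivative $\dot u=-\mathbb E_-[\mathbb 1\{u\cdot\phi(x)>0\}\phi(x)]$.*

By Eq. (3), all pre-activations decrease for as long as some negative point is active. The flow is thus piecewise linear, and it stops at a finite time $T^*$ when the last negative point becomes inactive. Most minimizers of $G$ say nothing about the formula. The next lemma shows that the flow selects informative ones.

**Lemma 5.1.** *Run the deactivation flow from a seed of scale $1$. Then $T^*\le1/(Q\tau^k)$, and the final neuron $u^*$ has the following properties.*

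1. *Suppose that the literal of the seed belongs to term $n$, and let $\gamma_n=\kappa^3\tau^3P_n$. There is $\alpha\ge4\gamma_n$ such that*
$$\sigma(u^*\cdot\phi(x))=\alpha\,\mathbb 1\{x\text{ satisfies term }n\}\quad\text{for all }x\in\mathcal X.$$
*The weights vanish outside $\mathbb A_n$. On $\mathbb A_n$ they have the signs of the literals and magnitude at least $8\gamma_n$. Moreover, $T^*\le1/(Q\tau P_n)$.*
2. *If the literal belongs to no term, then $\sigma(u^*\cdot\phi(x))=0$ for all $x\in\mathcal X$.*

We outline the argument for a monotone formula, and give the details in Appendix B. Conditioned on a negative label, variables in different terms remain independent. After centering, a neuron supported on one term therefore receives no gradient outside it.

Inside the term, conditioning on $x_j=1$ makes every other variable more likely to be $-1$, since something must violate the term. Moving away from these examples gives positive weight to the whole term. The bias then falls until all violating patterns are inactive, and only the satisfying pattern remains.

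## 6 GRADIENT DESCENT RECOVERS THE DNF

A wide convex network enters this regime by itself, because its hidden units cannot cancel each other.

**Theorem 6.1.** *Let $\epsilon,\delta\in(0,1)$, $\lambda\in(0,1]$ and*
$$T\ge\frac1{Q\tau^k}+\frac{70D}\epsilon,\qquad\gamma=\lambda\kappa^3\tau^{k+3}.$$
*Suppose that $r$, $m$ and $1/\eta$ are at least $\mathrm{poly}(T,1/\lambda,\ln(1/\delta))$. Run GD for $\lceil T/\eta\rceil$ steps from the sparse initialization of scale $\lambda$, with $c^{(0)}=0$. With probability at least $1-\delta$, the final network satisfies the following.*

1. *Its test error is at most $\epsilon$, and it classifies every positive point of $\mathcal X$ correctly.*
2. *If the seed of neuron $i$ is a literal of term $n$, then for some $\alpha_i\ge4\gamma$,*
$$\big|\sigma(\theta_i\cdot\hat\phi(x))-\alpha_i\mathbb 1\{x\text{ satisfies term }n\}\big|\le\epsilon\gamma\quad\text{for all }x\in\mathcal X.$$
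*Its weights on $\mathbb A_n$ have the signs of the literals and magnitude at least $7\gamma$. Its other weights have magnitude at most $\epsilon\gamma$. Every term has such a neuron.*
3. *All other neurons output at most $\epsilon\gamma$ on all of $\mathcal X$.*

Exact reconstruction follows. Keep the neurons whose maximum output on the cube exceeds $2\gamma$; this maximum is attained at the sign vector of the weights. For each of them, read a term from the weights of magnitude above $2\gamma$. The resulting formula is $f^*$.

The proof compares each neuron with its deactivation flow. Let $\hat G(u)=\hat{\mathbb E}_-[\sigma(u\cdot\hat\phi)]$.

**Definition 6.1.** *A training set is* $\zeta$-accurate *if $|\hat Q-Q|\le\zeta$, $\hat Q\|\hat\phi-\phi\|\le\zeta$, and $|\hat G(u)-G(u)|\le\zeta\|u\|$ for all $u$.*

Note that $\hat\phi-\phi$ does not depend on $x$. We measure the total effect of the positive examples by
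$$F_t=\eta\sum_{t'<t}\hat{\mathbb E}_+[\rho^{(t')}].$$

**Lemma 6.1.** *Suppose that the training set is $\zeta$-accurate and $\|\theta_i^{(0)}\|\le\lambda$. Let $u$ be the deactivation flow from $\theta_i^{(0)}$. Set $\chi_t=\hat{\mathbb E}_-[(1-\rho^{(t)})\sigma(\theta_i^{(t)}\cdot\hat\phi)]$ if $\eta t<T^*$, and $\chi_t=0$ otherwise. Then*
$$\|\theta_i^{(t)}-u(\eta t)\|\le\Big(\eta t(6\zeta\lambda+10\eta)+2\eta\sum_{t'<t}\chi_{t'}\Big)^{1/2}+1.2F_t,\tag{5}$$
*provided that the right-hand side is at most $\lambda$.*

Since $G$ is convex, errors accumulate without exponential amplification. This is what makes the guarantee polynomial.

It remains to control $\chi_t$ and $F_t$, and width controls both. Every seed occurs many times. A negative example that noticeably activates a neuron therefore has a large output, so $\chi_t$ is small. By Lemma 5.1, every positive example activates many neurons throughout training, so $F_t$ is exponentially small. The proofs are in Appendices C and D.

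## 7 LEARNING DNFS WITH ARBITRARY TERM SIZES

A term of size much larger than $\log D$ is rarely satisfied, so exact recovery from polynomially many examples is no longer possible. Accurate prediction still is.

**Theorem 7.1.** *Let $\epsilon,\delta\in(0,1)$ and $r\ge2D\ln(8D/\delta)$. Suppose that $\lambda\ge\mathrm{poly}(r,1/\tau,1/\epsilon)$, and that $m$ and $1/\eta$ are at least $\mathrm{poly}(\lambda,\ln(1/\delta))$. Run GD from the sparse initialization of scale $\lambda$, with $c^{(0)}=\lambda^2$. For every read-once DNF, with probability at least $1-\delta$, some iterate within $5\lambda^2/(\epsilon\eta)$ steps has training error at most $\epsilon/2$. Every such iterate has test error at most $\epsilon$.*

No hyperparameter depends on the formula. Thus GD, stopped when the training error is small, learns the whole class with time and sample size $\mathrm{poly}(D,1/\tau,1/\epsilon,\ln(1/\delta))$.

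The new difficulty comes from terms that appear in the sample but are too rare to be learned. Their examples could disturb the other neurons. The large output bias suppresses their gradients until the frequent terms have been found. Afterwards, $c$ reaches a good threshold before the rare examples can do appreciable damage. The proof is in Appendix E.

## 8 CONCLUSIONS

We proved that gradient descent on a convex network learns read-once DNFs in polynomial time, and that its neurons recover the terms when these have logarithmic size. The responsible inductive bias is the choice of where a neuron stops while it is being switched off. Small Gaussian initialization can instead trap the network at a constant prediction.

The results have several limitations. (1) The proofs rely on sparse initialization and on the preprocessing in Eq. (2). (2) The neurons compute the terms, but their nonzero weights are unequal. They are therefore not the minimum norm solutions of Bronstein et al. [2022]. (3) The labels are noiseless. (4) The polynomials are large, and we have not evaluated the method empirically.

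A natural next question is whether some larger Gaussian initialization learns the class from raw inputs. Another is what the deactivation flow computes when terms overlap.

---

The proofs use two standard facts. For a class of events of VC dimension $V$, a sample of size $O((V+\ln(1/\delta))/\epsilon^2)$ estimates all their probabilities within $\epsilon$, with probability $1-\delta$ [Shalev-Shwartz and Ben-David, 2014]. One-hidden-layer ReLU classifiers with $W$ parameters have VC dimension $O(W\log W)$ [Bartlett et al., 2019].

## A PROOF OF THEOREM 4.1

Write $\tilde x=(x,1)$. At almost every time, $\dot\theta_i=\hat{\mathbb E}[y\rho s_i\tilde x]$ and $\dot c=\hat{\mathbb E}[y\rho]$, where $s_i(x)$ is some subgradient of the ReLU. We have $Q=e^{-2}+o(1)$.

Let $g=\frac12\mathbb E[yx]$. By symmetry, $g$ is a multiple of the all-ones vector $\mathbf 1$. Flipping one variable changes $y$ with probability at most $2^{1-k}$, so the entries of $g$ are $O(\ln D/D)$.

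Since $N\ge c$, it suffices to show that $c$ stays positive.

### A.1 TYPICAL SAMPLES AND INITIALIZATIONS

The following hold with probability $1-o(1)$, by the VC bound, Hoeffding's inequality and Gaussian tail bounds.

1. For every halfspace $U$ and every $\psi\in\{1,y,x_j,yx_j\}$, we have $|(\hat{\mathbb E}-\mathbb E)[\psi\mathbb 1_U]|\le D^{-2}$.
2. Every multilinear monomial of degree one to four has empirical mean at most $D^{-3}$ in absolute value.
3. Every training point has $|\mathbf 1\cdot x|\le2\sqrt{D\ln m}\le2D/\ln^{3/2}D$. In particular, $|g\cdot x|=o(1)$.
4. Every initial neuron has $\|w_i\|=\Theta(\lambda\sqrt D)$ and $\|w_i\|_\infty=o(\lambda\sqrt D)$.

Expanding powers and using Property 2 gives, for all $v$,
$$\tfrac12\|v\|^2\le\hat{\mathbb E}(v\cdot\tilde x)^2\le2\|v\|^2,\qquad\hat{\mathbb E}(v\cdot\tilde x)^4\le4\|v\|^4.\tag{6}$$
By Cauchy–Schwarz, $\|\hat{\mathbb E}[\psi\tilde x]\|\le2\hat{\mathbb E}[\psi^2]^{1/2}$ for every function $\psi$. Hence neurons move at speed at most $2$.

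At times $O(\lambda D^{3/2})$ we therefore have $|N|=O(r\lambda D^2)=O(D^{-2})$. In this time window $\dot c>0$, and
$$\dot\theta_i=\tfrac12\hat{\mathbb E}[ys_i\tilde x]+O(D^{-2})\tag{7}$$
in Euclidean norm. Eq. (7) is unchanged if we rescale a neuron and time by the same factor. The next two subsections concern one neuron $(w,b)$ within this window.

### A.2 THE BIAS OVERTAKES THE WEIGHTS

Rescale so that $\|w(0)\|=1$. Define
$$z=b/\|w\|,\qquad\omega=\|w\|_\infty/\|w\|,\qquad Z=w\cdot x/\|w\|.$$
Follow the neuron until $z=50$ or $\omega=\omega_0$, where $\omega_0$ is a sufficiently small constant.

By the Berry–Esseen theorem, the distribution function of $Z$ is within $O(\omega)$ of the standard normal one, $\Phi$. Since $ys\ge s-2\cdot\mathbb 1\{y=-1\}$, Property 1 gives
$$2\dot b\ge\Phi(z)-2Q-O(\omega)-o(1).$$
Thus $\dot b\ge0.1$ whenever $z\ge-0.01$, and so $b\ge t/10$.

Next, $\hat{\mathbb E}[yZ]=o(1)$, and $s=1$ when $Z>-z$. Therefore
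$$2\frac{d\|w\|}{dt}\le\mathbb E[-Z\,\mathbb 1\{Z\le-z\}]+o(1)\le\Phi'(z)+O(\sqrt\omega)+o(1).$$
For the last step, integrate the tail of $Z$ using Berry–Esseen up to $\omega^{-1/2}$ and Chebyshev's inequality beyond it.

The function $\Phi(z)-z\Phi'(z)$ is increasing and equals $1/2$ at zero. Combining the two estimates gives
$$\|w\|\dot z\ge\tfrac14-Q-O(\sqrt\omega)-o(1)\ge0.1.$$
As $\|w\|\le1+2t$, this stage lasts time $O(1)$. During it, $\|w\|\ge\max\{1-2t,\,t/500\}$ is bounded below by a positive constant.

Flipping $x_j$ changes $y\mathbb 1\{Z>-z\}$ with probability at most $2^{1-k}+\Pr(|Z+z|\le2\omega)=O(\omega)+o(1)$. This bounds the correlation of that function with $x_j$. The event $Z=-z$ has empirical probability $O(\omega)+o(1)$ as well. Hence $|\dot w_j|\le O(\|w\|_\infty)+o(1)$.

By Grönwall's inequality, $\omega=o(1)$ throughout. The stage therefore ends with $b=50\|w\|=\Theta(1)$.

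### A.3 ALL TRAINING POINTS BECOME ACTIVE

Restart time and rescale so that $b(0)=1$. Let $v=w-tg$, so that $\|v(0)\|=1/50$. We claim that $b\ge1+t/4$ and $\|v\|\le1/25$ for $t\le D$.

Let $\iota$ be the fraction of training points with pre-activation at most zero. While the claim holds, Property 3 shows that these points satisfy $|v\cdot x|\ge1+t/5$. Eq. (6) gives $\sqrt\iota\le\frac2{625}(1+t/5)^{-2}$. By Eq. (7),
$$\dot b\ge\tfrac12(1-2Q-\iota)-o(1)>\tfrac13,\qquad\|\dot v\|\le\sqrt\iota+O(D^{-3/2}).$$
The second bound integrates to at most $0.016+o(1)<1/50$. The claim follows by continuity.

For $t\in[\sqrt D,D]$ we have $|v\cdot x|\le\sqrt D/25<1+t/5$, so $\iota=0$. One unit of rescaled time is $\Theta(\lambda\sqrt D)$ for every neuron. Thus, at the original time $t_*=\lambda D^{5/4}$, all neurons are strictly active on all training points.

### A.4 ALL TRAINING POINTS STAY ACTIVE

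While this situation persists, all neurons receive the same increment, and $c$ receives the same increment as the hidden biases. Denote the increments since $t_*$ by $(\beta/r,\,B/(r+1))$. Restart time and multiply it by $r$. Let $S$ be the logistic function and $y'=(1+y)/2$. On the training set, $N=B+\beta\cdot x+O(D^{-2})$, and
$$\dot\beta=\hat{\mathbb E}[(y'-S(N))x],\qquad\dot B=(1+1/r)\,\hat{\mathbb E}[y'-S(N)].$$

Split $\beta=\beta^\parallel+\beta^\perp$ into parts parallel and orthogonal to $\mathbf 1$. Consider the maximal interval on which all neurons stay strictly active, $|B|<3$, and $|\beta^\parallel\cdot x|,|\beta^\perp\cdot x|<1$ on the training set. Let $s_0=\min_{[-5,5]}S'$.

By Property 1, $\|\hat{\mathbb E}[(y'-S(B))x]\|=O(\ln D/\sqrt D)$. Also, $(S(B+\beta\cdot x)-S(B))\,\beta\cdot x\ge s_0(\beta\cdot x)^2$. With Eq. (6), these give
$$\frac d{dt}\|\beta\|\le O(\ln D/\sqrt D)-\frac{s_0}2\|\beta\|.$$

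The vector $\mathbb E[(y'-S(B+\beta^\parallel\cdot x))x]$ is parallel to $\mathbf 1$. Its empirical version differs by $O(D^{-3/2})$, because the logistic function of an affine form is a mixture of halfspace indicators. The same argument gives
$$\frac d{dt}\|\beta^\perp\|\le O(D^{-3/2})-\frac{s_0}2\|\beta^\perp\|.$$

Let $\bar t=\min\{t,1\}$. It follows that $\|\beta\|=O(\bar t\ln D/\sqrt D)$ and $\|\beta^\perp\|=O(\bar tD^{-3/2})$. By Property 3, $|\beta^\parallel\cdot x|+|\beta^\perp\cdot x|=o(1)\,\bar t$ on the training set.

Consequently $\dot B=(1+1/r)(1-Q-S(B)+o(1))$. Since $1-e^{-2}-S(1)>1/8$ and $1-e^{-2}<S(2)$, we get $\bar t/8\le B\le2$. Each training pre-activation has therefore changed by at least $(B/2-|\beta\cdot x|)/r\ge0$.

None of the conditions defining the interval can fail, so it is infinite. Finally, $c=c(t_*)+B/(r+1)>0$. ∎

## B PROOF OF LEMMA 5.1

Reflecting coordinates preserves our assumptions, so we may take $f^*$ to be monotone. Write $u=(w,b)$, $a(x)=u\cdot\phi(x)$ and $M=\Pr(y=-1,\,a(x)>0)$. By Eq. (3),
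$$\dot b=-M,\qquad-\tfrac54M\le\dot a(x)\le-\tfrac34M\quad\text{for all }x\in\mathcal X.\tag{8}$$
Initially $\max a\le2\kappa$. Hence $b$ decreases by at most $\frac83\kappa<1$ in total.

**Part 1: The neuron stays in one block.** Let $j$ be the variable of the seed. Let $\mathbb A$ be the index set of its term, or $\{j\}$ if there is none. Given $y=-1$, the variables in $\mathbb A$ are independent of the others. So if $w$ is supported on $\mathbb A$ and $l\notin\mathbb A$, then
$$\dot w_l=-\kappa M\,\mathbb E[x_l-\mu_l\mid y=-1]=0.$$
By induction over the linear pieces, $w$ stays supported on $\mathbb A$.

Call a pattern on $\mathbb A$ *negative* if it does not satisfy a term. Such a pattern occurs together with $y=-1$ with probability at least $Q$ times its own probability. Thus $M\ge Q\tau^k$ until the flow stops, and $T^*\le1/(Q\tau^k)$.

**Part 2: Literals that belong to no term.** Patterns that violate the literal start inactive, and stay so by Eq. (8). Patterns that satisfy it are negative, so they are inactive at time $T^*$. This proves the second claim.

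**Part 3: The weights grow on the whole term.** Now let the seed be $(e_j,0)$ with $j\in\mathbb A=\mathbb A_n$. If $|\mathbb A|=1$, then $\mu_j=-1$ and the flow does not move. The first claim then holds with $\alpha=2\kappa$. So assume $|\mathbb A|\ge2$.

For $l\in\mathbb A$, define
$$q_l=\Pr(x_l=-1),\qquad\bar q_l=\Pr(x_l=-1\mid y=-1)=\frac{q_l}{1-P_n}\ge\tau.$$
Then $1-\mu_l=2\bar q_l$. Initially $a=2\kappa\bar q_j$ on $\{x_j=1\}$, and points with $x_j=-1$ are never active. For $l\in\mathbb A\setminus\{j\}$,
$$\Pr(x_l=-1\mid y=-1,x_j=1)=\frac{q_l}{1-P_n/(1-q_j)}=(1+\Delta)\bar q_l,$$
where
$$\Delta=\frac{P_nq_j/(1-q_j)}{1-P_n/(1-q_j)}\ge\tau P_n.$$
Hence $\dot w_l=2\kappa\Delta\bar q_lM$ on the first linear piece.

Let $h$ be the decrease of $b$ on that piece. At its end some pre-activation has fallen from $2\kappa\bar q_j$ to zero. By Eq. (8), at that moment
$$h\ge\tfrac85\kappa\tau,\qquad w_l=2\kappa\bar q_l\Delta h.$$

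**Part 4: The weights survive until the flow stops.** At the end of the first piece, the values of $a$ on $\{x_j=1\}$ include zero. They lie in an interval of length
$$2\kappa\sum_{l\ne j}w_l\le4\kappa^2D\Delta h=\Delta h/4.$$
By Eq. (8), the remaining decrease of $b$ is at most $\Delta h/3$.

Since $x_l-\mu_l\le2\bar q_l$, we always have $\dot w_l\ge-2\kappa\bar q_lM$. So at all later times,
$$w_l\ge\tfrac43\kappa\bar q_l\Delta h\ge2\kappa^2\tau^3P_n=2\gamma_n/\kappa\ge8\gamma_n.$$
Similarly, $w_j\ge1-2\kappa\cdot\frac83\kappa\ge\frac23\ge2\gamma_n/\kappa$ at all times.

At time $T^*$, the maximum of $a$ over negative patterns is exactly zero. All weights on $\mathbb A$ are positive, so this maximum is attained by flipping one coordinate of the satisfying pattern. The satisfying pattern therefore has value
$$\alpha=2\kappa\min_{l\in\mathbb A}w_l\ge4\gamma_n.$$

Finally, the weights are nonnegative throughout. Before $T^*$, some pattern with exactly one violation is therefore active. This gives $M\ge Q\tau P_n$ and $T^*\le1/(Q\tau P_n)$. ∎

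We record two further facts. The flow from $\lambda u(0)$ is $\lambda u(t/\lambda)$. Also, along any deactivation flow $\frac d{dt}\|u\|^2=-2G(u)$, and $G(u)$ is nonincreasing. Hence
$$\|u(t)\|\le\|u(0)\|,\qquad G(u(t))\le\|u(0)\|^2/(2t).\tag{9}$$

## C TRACKING THE DEACTIVATION FLOW

### C.1 ACCURATE TRAINING SETS

**Lemma C.1.** *There is an absolute constant $C$ such that, if $m\ge C\ln(2/\delta)/\zeta^2$, the training set is $\zeta$-accurate with probability at least $1-\delta$.*

*Proof.* Consider the three quantities
$$|\hat Q-Q|,\qquad\big\|\hat{\mathbb E}_-[\kappa(x-\mu)]\big\|,\qquad\sup_{\|u\|\le1}\big|\hat{\mathbb E}_-[\sigma(u\cdot\phi)]-G(u)\big|.$$
Each has expectation $O(m^{-1/2})$. For the first two this is a variance computation. For the third it follows from symmetrization and Rademacher contraction, since $\|\phi\|\le1.2$.

Changing one example changes each quantity by $O(1/m)$. By McDiarmid's inequality, all three are at most $\zeta/2$ with the required probability. The second equals $\hat Q\|\hat\phi-\phi\|$. It therefore also bounds the effect of replacing $\phi$ by $\hat\phi$ in the empirical term of the third. ∎

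### C.2 PROOF OF LEMMA 6.1

We use induction on $t$. Write $\theta=\theta_i^{(t)}$, $u=u(\eta t)$ and $d=\theta-u$. The right-hand side of Eq. (5) is nondecreasing, so we may assume $\|d\|\le\lambda$. By Eq. (9), $\|u\|\le\lambda$ and $\|\theta\|\le2\lambda$.

The negative examples contribute $-\eta g$ to the update, where $g=\hat{\mathbb E}_-[\rho s_i\hat\phi]$. Since $\rho s_i\in[0,1]$,
$$g\cdot u\le\hat G(u),\qquad g\cdot\theta=\hat{\mathbb E}_-[\rho\,\sigma(\theta\cdot\hat\phi)].$$

Let $\bar g=(u-u(\eta t+\eta))/\eta$. This is an average of subgradients of $G$ at points within distance $\eta\sqrt5/2$ of $u$. The function $G$ is convex, positively homogeneous and $(\sqrt5/2)$-Lipschitz. Therefore
$$\bar g\cdot\theta\le G(\theta),\qquad\bar g\cdot u\ge G(u)-\tfrac52\eta.$$

If $\eta t<T^*$, then $g\cdot\theta=\hat G(\theta)-\chi_t$. Adding the four relations and using accuracy gives
$$(g-\bar g)\cdot d\ge-3\zeta\lambda-\chi_t-\tfrac52\eta.$$
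If $\eta t\ge T^*$, this also holds, because $\bar g=0$, $g\cdot\theta\ge0$ and $\hat G(u)\le\zeta\lambda$.

As $\|g-\bar g\|^2\le5$, we obtain
$$\|d-\eta(g-\bar g)\|^2\le\|d\|^2+\eta(6\zeta\lambda+10\eta+2\chi_t).$$
The positive examples move the neuron by at most $1.2(F_{t+1}-F_t)$. The induction now closes by the inequality $\sqrt{(\sqrt A+F)^2+A'}\le\sqrt{A+A'}+F$, valid for $A,A',F\ge0$. ∎

## D PROOF OF THEOREM 6.1

Set $\xi=\epsilon\gamma/3$, $\nu=r/(4D)$ and $\zeta=\xi^2Q/(200T)$. By the assumptions on $r$ and $\eta$, we have $\eta\le1$ and
$$2T\Big(6\zeta+10\eta+\frac{2(1+2T)}\nu\Big)\le\frac{\xi^2}4,\qquad 2Te^{2T-3\nu\gamma}\le\frac\xi{3r}.\tag{10}$$

By a Chernoff bound, Lemma C.1 and the VC bound, the following hold together with probability $1-\delta$:

- Every seed occurs at least $\nu$ times.
- The training set is $\zeta$-accurate. In particular, $\|\hat\phi-\phi\|\le2\zeta/Q\le\xi$.
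- Training and test errors differ by at most $\epsilon/2$ for every network with $2D$ neurons.

Neurons with the same seed remain identical. The last event therefore applies to every iterate. Throughout training, $\eta t\le2T$ and $|c|\le2T$.

### D.1 EVERY NEURON FOLLOWS ITS FLOW

Let $u_i$ be the flow from $\theta_i^{(0)}$. We prove by induction that
$$\|\theta_i^{(t)}-u_i(\eta t)\|\le\xi\quad\text{for all }i.\tag{11}$$
Eq. (11) implies that the pre-activations of the neuron and of its flow differ by at most $1.2\xi+\xi\le\epsilon\gamma$ on all of $\mathcal X$.

Assume Eq. (11) at all earlier steps. Let $x$ be positive, and choose a literal of a term that it satisfies. The corresponding flow ends with value at least $4\gamma$ at $x$, by Lemma 5.1. Pre-activations decrease along the flow, so this bound holds at all times. Hence $N(x)\ge3\nu\gamma-2T>0$ at the earlier steps. Eq. (10) gives $F_t\le\xi/(3r)$.

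On a negative example,
$$(1-\rho)H=\frac H{1+e^{H+c}}\le|c|+1.$$
Each neuron contributes at most $H/\nu$, so $\chi_{t'}\le(1+2T)/\nu$ at every step. Lemma 6.1 now bounds the distance at step $t$ by $\xi/2+0.4\xi$. This completes the induction.

All flows have stopped by time $T$. The second and third claims follow from Eq. (11) and Lemma 5.1. The bound on $N(x)$ above also applies at the final step, so all positive points are classified correctly.

### D.2 THE NEGATIVE EXAMPLES ARE FITTED

Call a step *bad* if more than an $\epsilon/2$ fraction of the training set consists of negative examples with $N>-1$. These examples have $\rho>1/4$. Suppose that every step is bad.

At each step, the negative examples lower $c$ by at least $\eta\epsilon/8$. The positive examples raise it by less than $1$ in total. So $c\le-1$ from time $16/\epsilon$ on.

From then on, each negative example with $N>-1$ strictly activates some neuron. Choose one neuron for each of the $2D$ seeds. At each step, the negative examples lower the sum of their biases by at least $\eta\epsilon/8$. The remaining time is at least $53D/\epsilon$, so the final sum is at most
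$$-53D/8+2D<-4D.$$
But Eqs. (9) and (11) give $|b_i|\le2$, a contradiction.

Thus some step is not bad. By Eq. (3), negative examples never increase any pre-activation, and they never increase $c$. The positive examples increase $N(x)$ by at most $(\frac54r+1)\xi/(3r)<1$ in total. Every negative example with $N\le-1$ at that step is therefore classified correctly at the end.

The final training error is at most $\epsilon/2$, so the test error is at most $\epsilon$. ∎

## E PROOF OF THEOREM 7.1

In this section, set
$$\beta=\frac{\epsilon^2}{1000Dr},\qquad\gamma=\kappa^3\tau^3\beta,\qquad L=\lambda\gamma,\qquad T=\frac{5\lambda^2}\epsilon,\qquad\zeta=\frac1{16T}.$$
We require $\sqrt\lambda\ge200r/(\epsilon\gamma)$ and $\eta\le\zeta$. Then
$$r\sqrt\lambda\le\frac{\epsilon L}{200},\qquad L\ge\frac1\beta,\qquad T(6\zeta\lambda+10\eta)\le\lambda.\tag{12}$$

Call term $n$ *frequent* if $P_n\ge\beta$, and *rare* otherwise. By a union bound, Lemma C.1, Hoeffding's inequality and the VC bound, the following hold together with probability $1-\delta$:

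- Every seed occurs.
- The training set is $\zeta$-accurate.
- At most a $2D\beta$ fraction of the training set satisfies a rare term.
- Training and test errors differ by at most $\epsilon/2$ for every network with $r$ neurons.

The last event gives the claim about test error. Suppose for contradiction that the training error exceeds $\epsilon/2$ whenever $\eta t\le T$.

The initial network predicts $1$ everywhere, so $\hat Q>\epsilon/2$. It follows that $Q\ge\epsilon/4$ and $\|\hat\phi-\phi\|\le1/\lambda$.

### E.1 THE FREQUENT TERMS ARE FOUND

Let $c_1=\ln(8/\epsilon)$, and let $t_1$ be the first step with $c<c_1$. Since $N\ge c$, we have $\rho\le e^{-c}$ on positive examples and $1-\rho\le e^{-c}$ on negative ones.

Each step before $t_1$ thus lowers $c$ by at least $\eta(\hat Q-e^{-c})\ge\eta\epsilon/4$, and by at most $\eta$. Hence
$$\frac{\lambda^2}2\le\eta t_1\le\frac{4\lambda^2}\epsilon,\qquad\eta\sum_{t<t_1}e^{-c^{(t)}}\le\frac{\eta e^{-c_1}}{1-e^{-\eta\epsilon/4}}\le1.$$
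In particular, $F_{t_1}\le1$.

While $\|\theta_i\|\le2\lambda$, we have $\chi_t\le3\lambda e^{-c^{(t)}}$. By induction, Lemma 6.1 and Eq. (12) give
$$\|\theta_i^{(t)}-u_i(\eta t)\|\le\sqrt{7\lambda}+1.2\le4\sqrt\lambda\quad\text{for all }i\text{ and }t\le t_1.$$

By Eq. (9), $G(u_i(\eta t_1))\le1$. Therefore $\hat G(\theta_i^{(t_1)})\le1+\zeta\lambda+4.8\sqrt\lambda\le7\sqrt\lambda$. Summing over the neurons gives
$$\hat{\mathbb E}_-[H^{(t_1)}]\le0.035\,\epsilon L.\tag{13}$$

A flow that starts from a literal of a frequent term stops by time $\lambda/(Q\tau\beta)\le\lambda^2/2$. For these neurons, $\chi_t=0$ from step $t_1$ on.

### E.2 THE OUTPUT BIAS REACHES A GOOD THRESHOLD

Let $t_2$ be the first step with $c<-L$. We show by induction that every step $t\in[t_1,t_2)$ satisfies
$$\hat{\mathbb E}_+[\rho^{(t)}]\le3D\beta,\qquad c^{(t+1)}\le c^{(t)}-\eta\epsilon/8.\tag{14}$$

Let $t\in[t_1,t_2]$, and assume Eq. (14) on $[t_1,t)$. Since $c^{(t)}\ge-L-1$,
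$$\eta(t-t_1)\le8(c_1+L+1)/\epsilon\le17L/\epsilon.$$
Thus $\eta t\le T$, and
$$F_t-F_{t_1}\le51D\beta L/\epsilon=0.051\,\epsilon L/r.\tag{15}$$

Consider a neuron whose seed is a literal of a frequent term. By Lemma 6.1, it is within $4\sqrt\lambda+0.07L\le L/10$ of the endpoint of its flow. By Lemma 5.1, its output on any point satisfying the term is at least $4L-0.12L-1\ge3L+1$. Therefore
$$N^{(t)}(x)\ge2L\quad\text{whenever }x\text{ satisfies a frequent term}.\tag{16}$$
This gives $\hat{\mathbb E}_+[\rho^{(t)}]\le e^{-2L}+2D\beta\le3D\beta$.

It also shows that misclassified negative examples make up at least an $\epsilon/2-2D\beta$ fraction of the training set. Each has $\rho\ge1/2$. So $c$ decreases by at least $\eta(\epsilon/4-4D\beta)\ge\eta\epsilon/8$. This completes the induction. In particular, $\eta t_2\le T$, and Eqs. (15) and (16) hold at $t_2$.

### E.3 FINISHING THE PROOF

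By Eq. (3), only positive examples can increase a pre-activation. Eqs. (13) and (15) therefore give
$$\hat{\mathbb E}_-[H^{(t_2)}]\le0.035\,\epsilon L+\tfrac54r(F_{t_2}-F_{t_1})\le0.1\,\epsilon L.$$
A negative example that is misclassified at step $t_2$ has $H>L$. By Markov's inequality, such examples make up at most a $0.1\epsilon$ fraction of the training set. By Eq. (16), every misclassified positive example satisfies a rare term.

The training error at step $t_2$ is thus at most $0.1\epsilon+2D\beta<\epsilon/2$, a contradiction. ∎
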